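# When do unverifiable quotas make a sender reveal more?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Kempe and Subramanian showed that in binary Bayesian persuasion with a partially aligned sender, a receiver weakly gains from tightening a feasible, commonly known quota. They asked what remains of this with more states, and when the receiver can lie about her quota. We address both questions for accept/reject decisions with utilities affine in a real state. The sender favors acceptance, weakly more so in higher states. The receiver privately knows her acceptance bar and a cap on her acceptance probability, both independent of the state.

First, eliciting this information is useless: every communication protocol is weakly dominated, for both players and every type, by a single signaling scheme. Second, adding an independent random cap makes the most informative sender-optimal scheme weakly more informative, in the convex order of posterior means. This holds for all two-state priors. It holds for arbitrary priors if bars and caps are independent and the sender's interim utility satisfies a variant of Curello and Sinander's crater property, as it does for a known bar or a smooth, positive, log-concave density of bars. Third, for regular interim utilities this condition is necessary: without it, the conclusion fails with three states and commonly known caps.

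## 1 Introduction

Consider a conversation between a department chair and an advisor during hiring season.

> **Erin:** We can interview very few people this year. Which of your students are truly exceptional?
>
> **Frank:** Every chair has told me that this week.
>
> **Erin:** In our case it is true.
>
> **Frank:** They said that, too. You will get the same letters as everyone else.
>
> **Erin:** The ones in which every student is outstanding?
>
> **Frank:** No. Some of you must be telling the truth, so this year I say who is at the top.

Su, Kempe and Subramanian [1] explain why Erin wants to be believed: an advisor who knows that interviews are scarce has less reason to promote weak students. But the same logic gives every chair a reason to claim scarcity. Frank responds in two ways. He ignores what any one chair says, and he writes more informative letters because chairs as a group are more constrained.

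We ask when these two responses are optimal. This takes up two questions left open in [1]: how to analyze constraints that are private information, and whether the benefit of being constrained extends to a broad class of instances with more than two states.

### 1.1 The Model: An Overview

The state $\theta\in[0,1]$ is a candidate's quality, drawn from an arbitrary prior. The receiver accepts or rejects. Rejection is worth $0$ to both players. Acceptance is worth $\theta-\tau$ to the receiver and $s(\theta)=\beta+\alpha\theta$ to the sender, where $\alpha,\beta\ge0$.

The receiver may accept with probability at most $U$. Her *bar* $\tau$ and her *quota* $U$ are private and independent of the state. The sender knows only their joint distribution, which we call the *population*. A population becomes *more constrained* when its members are subjected to an additional, independently drawn quota. For known quotas this means lowering the quota. For quotas independent of the bar, it is the hazard-rate order.

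### 1.2 Our Results

We first show that the sender gains nothing by asking the receiver about her bar or her quota (Theorem 2). He can therefore use one scheme for everybody, and no receiver benefits from her own quota being tight. Our main result shows that she does benefit from belonging to a constrained population.

Let $V(m)=s(m)\Pr[\tau\le m]$ be the sender's *interim utility* from inducing posterior mean $m$ in an unconstrained receiver.

**Theorem 1 (Main Theorem, informal).** *In the model above, suppose that either*

1. *the prior has two states, or*
2. *bars and quotas are independent, and $V$ has "separated pools" (Definition 2).*

*Then there is a most informative sender-optimal scheme. When the population becomes more constrained, this scheme becomes weakly more informative, and every fixed type $(\tau,U)$ is weakly better off.*

Condition 2 places no restriction on the prior or on the distribution of quotas. Pools are separated whenever the bar is known, and whenever it has a positive, differentiable, log-concave density. For known quotas that do not bind under full information, the receiver gains even after accounting for her own tighter quota (Corollary 1). This extends the upper-bound case of the theorem of [1] from two states to arbitrary priors.

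Two converses delimit the theorem. If $V$ is regular and its pools are not separated, then tightening a known quota hurts a positive mass of receivers under some three-state prior (Theorem 4). For regular $V$, we thus have an exact characterization. Moreover, the hazard-rate order cannot be weakened, even with two states (Proposition 3).

### 1.3 Related Work

We build on Bayesian persuasion [2] in its posterior-mean form [3, 4]. The closest model is that of [1], which proves monotonicity for two states and commonly known constraints, and gives a counterexample with three states and three actions. Quotas also discipline informed agents in cheap talk [5], mechanism design [6] and delegation [7]. Bergemann, Gan and Li [8] show that publicly announced quota rules are robustly optimal for a receiver who can commit. Boleslavsky and Cotton [9] show that a known capacity limit can extract information from competing senders. In our model there is one sender, and the quota cannot be verified.

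Kolotilin, Mylovanov, Zapechelnyuk and Li [10] prove that eliciting a private bar is useless. Theorem 2 extends their envelope argument to a second private dimension, which restricts the receiver's strategies. Guo and Shmaya [11] obtain a related result for private information about the state, while Candogan and Strack [12] show that elicitation can help when there are more actions. Kuwahara [13] studies screening of private beliefs under scarce capacity. Gan and Li [14] study privately known feasible sets, which in their persuasion application belong to the sender.

The state of the art on comparative statics is due to Curello and Sinander [15], following [16, 17]. They consider an objective $\int V\,dG$ that is linear in the distribution $G$ of posterior means, and vary $V$. They show that suitably more convex $V$ leads to more information for binary priors, and, for regular $V$, for all priors exactly under their *crater property*. Our shape condition is a variant of theirs that allows jumps and kinks, and our division into binary and general priors parallels theirs. However, we hold $V$ fixed and vary the quotas, which make the objective nonlinear in $G$. Their theorems therefore do not apply.

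Rank-weighted objectives that are linear in the posterior mean appear in Bergemann, Heumann and Morris [18]. Our proofs also use ironing [19], the convex price functions of Dworczak and Martini [20], and a passage from partial integrals to monotonically weighted integrals familiar from Quah and Strulovici [21].

## 2 Problem Formulation

### 2.1 State of the World, Actions, and Utilities

The state $\theta\in[0,1]$ has a common prior $\Gamma$ with mean $\mu$. The receiver's type $(\tau,U)\in[0,1]\times(0,1]$ is independent of $\theta$. Acceptance gives her $\theta-\tau$ and gives the sender $s(\theta)=\beta+\alpha\theta$, with $\alpha,\beta\ge0$. Rejection gives both $0$.

With two states and a known type, this is a normalization of the substantive case in [1], in which an action-matching sender always prefers the same action. We consider only upper bounds on the probability of that action.

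### 2.2 Signaling Schemes

A signaling scheme maps states to distributions over an arbitrary signal space. Since utilities are affine, only the distribution $G$ of the posterior mean matters.

It is convenient to sort posterior means from best to worst. Let $m_G$ be the nonincreasing, right-continuous function on $[0,1)$ such that $m_G(t)\sim G$ when $t$ is uniform. We call $t$ the *rank*, and
$$\Phi_G(q)=\int_0^q m_G(t)\,dt$$
the *curve* of $G$. Derivatives of concave functions are right derivatives unless indicated otherwise. We write $\Phi_0=\Phi_\Gamma$ for the curve of full revelation, and $C_G(z)=\int(m-z)^+\,dG(m)$.

We use the following standard facts [3, 4, 22].

- $C_G(z)=\max_q\,(\Phi_G(q)-zq)$.
- For $G,G'$ with equal means, $G'$ is a mean-preserving spread of $G$ iff $\Phi_{G'}\ge\Phi_G$, iff $C_{G'}\ge C_G$.
- Some scheme induces $G$ iff $\Gamma$ is a mean-preserving spread of $G$.

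The attainable curves are therefore
$$\mathcal L=\{\Phi \text{ concave on }[0,1] : \Phi(0)=0,\ \Phi(1)=\mu,\ \Phi\le\Phi_0\}.$$
Their slopes lie in the convex hull of the support of $\Gamma$. We call $\Phi$ *more informative* than $\Psi$ if $\Phi\ge\Psi$. With two states, this is the Blackwell order.

### 2.3 Privately Constrained Receiver

As in [1], the quota bounds the overall probability of acceptance. A receiver who accepts with probability $q$ does best by accepting the ranks in $[0,q)$. Her utility is thus
$$R(\Phi;\tau,U)=\max_{0\le q\le U}\,(\Phi(q)-\tau q).\tag{1}$$
In particular, every type weakly prefers a more informative curve.

The sender obtains $\beta q+\alpha\Phi(q)$, which is nondecreasing in $q$. Ties are broken in his favor, so the receiver chooses $q=\min(U,q_\tau)$, where $q_\tau=G([\tau,1])$ is the largest maximizer of $\Phi(q)-\tau q$ on $[0,1]$. Writing $V_\tau(m)=s(m)\mathbf 1\{m\ge\tau\}$, the sender's expected utility is
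$$J(\Phi)=\int_0^1W(t,\Phi'(t))\,dt,\qquad W(t,m)=\mathbb E\big[V_\tau(m)\,\mathbf 1\{t<U\}\big].\tag{2}$$
The function $W$ is bounded, and it is nondecreasing and right-continuous in $m$. We also use (2) to define $J$ for non-concave Lipschitz functions with slopes in $[0,1]$. If $\tau$ and $U$ are independent, then
$$W(t,m)=h(t)V(m),\qquad h(t)=\Pr[U>t],\qquad V(m)=\mathbb E[V_\tau(m)].$$

**Definition 1 (More Constrained Population).** Population 2 is *more constrained* than population 1 if it is the distribution of $(\tau,\min(U,\tilde U))$, where $(\tau,U)$ is drawn from population 1 and $\tilde U\in(0,1]$ is independent of $(\tau,U)$.

Subscripts 1 and 2 will refer to the two populations. Definition 1 gives
$$W_2(t,m)=\Pr[\tilde U>t]\cdot W_1(t,m).\tag{3}$$
For populations with the same distribution of bars, independent of quotas, the definition is equivalent to the hazard-rate order:
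$$h_2(t)\,h_1(t')\ge h_2(t')\,h_1(t)\qquad\text{for all }0\le t<t'<1.\tag{4}$$
Indeed, given (4), we can set $\Pr[\tilde U>t]=h_2(t)/h_1(t)$ where $h_1(t)>0$, and $0$ elsewhere.

A curve is *optimal* if it maximizes $J$ over $\mathcal L$. It is *maximal* if it is optimal and no other optimal curve lies pointwise above it.

**Lemma 1.** *(a) If $t$ is uniform and $M\sim G$, with any joint distribution, then $\mathbb E[W(t,M)]\le J(\Phi_G)$.*

*(b) Optimal curves exist, and each lies below a maximal one.*

*Proof.* (a) Fix $(\tau,U)$. The event $\{t<U\}$ has probability $U$ and $V_\tau$ is nondecreasing, so $\mathbb E[V_\tau(M)\mathbf 1\{t<U\}]\le\int_0^UV_\tau(m_G(t))\,dt$. Now average over types.

(b) The set $\mathcal L$ is compact in the supremum norm. Uniform convergence of concave functions implies almost-everywhere convergence of their slopes, and $W(t,\cdot)$ is bounded and upper semicontinuous. By Fatou's lemma, $J$ is upper semicontinuous, so the set of optimal curves is nonempty and compact. Among the optimal curves above a given one, any maximizer of $\int_0^1\Phi$ is maximal. ∎

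### 2.4 Eliciting the Quota Is Useless

The sender could commit to something more elaborate than a scheme. He could offer a menu of schemes, or hold a conversation in which his answers depend on the state and on the receiver's claims. We call any such arrangement a *protocol*.

Each receiver strategy in a protocol determines a pair
$$(q,y)=\big(\Pr[\text{accept}],\ \mathbb E[\theta\cdot\mathbf 1\{\text{accept}\}]\big).$$
Let $Z$ be the set of these pairs. It does not depend on the type, because claims are unverifiable and the type is independent of the state. It contains $(0,0)$ and $(1,\mu)$. A *best response* of type $(\tau,U)$ maximizes $y-\tau q$ over the pairs in $Z$ with $q\le U$.

We do not assume that $Z$ is convex. The following theorem thus applies whether or not the receiver may meet her quota by randomizing over claims.

**Theorem 2.** *For every protocol, there is a single signaling scheme with the following property. For every type $(\tau,U)$ and every best response of that type to the protocol, both the sender and the receiver are weakly better off under the scheme.*

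*Proof.* Every $(q,y)\in Z$ satisfies $y\le\Phi_0(q)$. Hence the least concave function $\Phi$ on $[0,1]$ lying above $Z$ belongs to $\mathcal L$. Take a scheme with curve $\Phi$. Under it, type $(\tau,U)$ accepts with probability $\hat q=\min(U,q_\tau)$.

Let $(q,y)$ be her best response to the protocol. Since $q\le U$, we have $y-\tau q\le\Phi(q)-\tau q\le R(\Phi;\tau,U)$. So she weakly prefers the scheme.

Next, we show that $q\le\hat q$. This is immediate if $U\le q_\tau$, so suppose that $U>q_\tau$. Because $\Phi$ is the least concave majorant of $Z$,
$$\sup_{(q',y')\in Z}(y'-\tau q')=\max_{q'}\,(\Phi(q')-\tau q')=:R^*.$$
Take $(q_n,y_n)\in Z$ with $y_n-\tau q_n\to R^*$. Every limit point of $(q_n)$ maximizes $\Phi(q')-\tau q'$, and is therefore at most $q_\tau<U$. So these pairs eventually satisfy her quota, and her best response has $y-\tau q=R^*$. Then $q$ itself maximizes $\Phi(q')-\tau q'$, which gives $q\le q_\tau=\hat q$.

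Finally, $\Phi$ is nondecreasing, so $\beta q+\alpha y\le\beta\hat q+\alpha\Phi(\hat q)$. The sender weakly prefers the scheme as well. ∎

Consequently, a scheme that maximizes (2) is optimal among all protocols, for any joint distribution of bars and quotas.

## 3 Our Main Result

The sender conceals information by pooling states at posterior means where $V$ bends downward. Each such mean has a range of states that it can profitably absorb. Our condition says that means in different concave parts of $V$ never compete for the same state.

**Definition 2 (Separated Pools).** Let $0\le c<x<d\le1$. We call $x$ a *pooling point* of $V$ with *basin* $[c,d]$ if

- some affine function $\ell$ satisfies $\ell(x)=V(x)$ and $\ell\ge V$ on $(c,d)$, and
- $V$ is not affine on any neighborhood of $x$.

The function $V$ has *separated pools* if, whenever pooling points $x<x'$ have intersecting basins, $V$ is concave on $[x,x']$.

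**Proposition 1.** *Suppose that for some $c\le d$, the function $V$ is concave on $[c,d]$ and convex on each of $[0,c)$ and $(d,1]$. Then $V$ has separated pools. This is the case if the bar is known, or if it has a positive, differentiable, log-concave density on $(0,1)$.*

*Proof.* A function that is convex near $x$ and supported from above at $x$ is affine near $x$. So all pooling points lie in $[c,d]$, which proves the first claim. For a known bar, take $c=d=\tau$. For a density $f$ as stated and $s\not\equiv0$, we have $V''=sf\cdot(2\alpha/s+f'/f)$ on $(0,1)$. The last factor is nonincreasing, so $V$ is first convex and then concave. The case $s\equiv0$ is trivial. ∎

**Theorem 3.** *Let population 2 be more constrained than population 1. Assume that either*

1. *$\Gamma$ is supported on two states, or*
2. *$\tau$ and $U$ are independent in population 1, and $V$ has separated pools.*

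*Then each population $i$ has an optimal curve $\Phi_i^*$ that lies above all of its optimal curves, and $\Phi_2^*\ge\Phi_1^*$. In particular, $R(\Phi_2^*;\tau,U)\ge R(\Phi_1^*;\tau,U)$ for every type $(\tau,U)$.*

Selecting $\Phi_i^*$ matches the convention of [1], where the sender's indifferences are resolved in the receiver's favor. By Theorem 2, every type weakly prefers $\Phi_i^*$ to every sender-optimal protocol.

### 3.1 The Structure of Optimal Curves

We begin by showing that a sender who has not used up all of the available quality can always spend the rest.

**Lemma 2.** *Let $T\in(0,1]$. Let $\Psi\le\Phi_0$ be concave on $[0,T]$, with $\Psi(0)=0$ and slopes in $[0,1]$. Then some $\Phi\in\mathcal L$ satisfies $\Phi'\ge\Psi'$ on $[0,T)$ and $\Phi=\Phi_0$ on $[T,1]$.*

*Proof.* By the intermediate value theorem, there is a $\kappa\in[0,1]$ with $\int_0^T\max(\Psi',\kappa)=\Phi_0(T)$. Set $\Phi(q)=\int_0^q\max(\Psi',\kappa)$ on $[0,T]$, and $\Phi=\Phi_0$ afterwards.

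On $[0,T]$, the function $\Phi$ first equals $\Psi$ and is then affine. Both ends of the affine piece lie weakly below the concave function $\Phi_0$, so $\Phi\le\Phi_0$. Since the two meet at $T$, the left slope of $\Phi$ at $T$ is at least that of $\Phi_0$. Hence $\Phi$ is concave on $[0,1]$. ∎

The next lemma is the source of the monotonicity. An optimal curve beats any less informative curve on *every initial segment of ranks*.

**Lemma 3.** *Consider any prior and any population. Let $\Phi$ be optimal, and let $\Psi\in\mathcal L$ satisfy $\Psi\le\Phi$. Then for all $x\in[0,1]$,*
$$D(x):=\int_0^x\big[W(t,\Phi'(t))-W(t,\Psi'(t))\big]\,dt\ \ge\ 0.$$

*Proof.* Let $r=\sup\big(\{0\}\cup\{t<x:\Psi'(t)\ge\Phi'(t)\}\big)$. On $(r,x)$ we have $\Psi'<\Phi'$, so $D(x)\ge D(r)$.

Define $\Xi$ by $\Xi(0)=0$, with slope $\Psi'$ on $[0,r)$ and slope $\Phi'$ on $[r,1)$. For $t<r\le t'$, there is a $t_0\in(t,r]$ with $\Psi'(t_0)\ge\Phi'(t_0)$. Hence
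$$\Psi'(t)\ge\Psi'(t_0)\ge\Phi'(t_0)\ge\Phi'(t'),$$
so $\Xi$ is concave. Moreover, $\Psi\le\Phi$ implies $\Xi\le\Phi\le\Phi_0$.

By Lemma 2 with $T=1$, some attainable curve has slopes at least those of $\Xi$. As $W$ is nondecreasing in $m$ and $\Phi$ is optimal, $J(\Xi)\le J(\Phi)$. Thus $D(r)=J(\Phi)-J(\Xi)\ge0$. ∎

**Proposition 2.** *Consider any prior, and let population 2 be more constrained than population 1. If $\Phi$ is optimal for population 1 and $\Psi\in\mathcal L$ satisfies $\Psi\le\Phi$, then $J_2(\Phi)\ge J_2(\Psi)$.*

*Proof.* Define $D$ as in Lemma 3 for population 1. By (3) and Fubini's theorem, $J_2(\Phi)-J_2(\Psi)=\mathbb E[D(\tilde U)]\ge0$. ∎

So tighter quotas never give the sender a strict reason to switch to a less informative curve, even without the assumptions of Theorem 3. What remains is to rule out switches to incomparable curves. For this, we locate the posterior means of a maximal curve.

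**Lemma 4.** *Let $\tau$ and $U$ be independent, and let $\Phi$ be maximal. Let $(a,b)$ be a connected component of $\{\Phi<\Phi_0\}$, and put $c=\Phi_0'(b-)$ and $d=\Phi_0'(a+)$. Then for almost every $t\in(a,b)$, the slope $\Phi'(t)$ is a pooling point with basin $[c,d]$.*

*Proof.* The two curves agree at $a$ and $b$. For $t\in(a,b)$, concavity gives
$$\Phi'(t)\le\frac{\Phi(t)-\Phi(a)}{t-a}<\frac{\Phi_0(t)-\Phi_0(a)}{t-a}\le d.$$
Symmetrically, $\Phi'(t)>c$.

Let $G$ be the distribution with curve $\Phi$. For $z\in(c,d)$, all maximizers of $\Phi_0(q)-zq$ lie in $(a,b)$, where $\Phi<\Phi_0$. Therefore
$$C_G(z)<C_\Gamma(z)\qquad\text{for all }z\in(c,d).\tag{5}$$

Fix rationals $c<y<z<d$. Let $B$ be the set of $t\in(a,b)$ such that $\Phi'(t)\in(y,z)$ and $V(\Phi'(t))$ lies weakly below the chord of $V$ from $y$ to $z$. Suppose that $B$ has positive measure. Draw $t$ uniformly and let $M=\Phi'(t)$, except that if $t\in B$, then with probability $\varepsilon$ we replace this value by a random element of $\{y,z\}$ with the same mean.

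The distribution $G_\varepsilon$ of $M$ is a strict mean-preserving spread of $G$. The function $C_{G_\varepsilon}$ equals $C_G$ outside $(y,z)$, and exceeds it by at most $\varepsilon$ inside. By (5) and continuity, $C_\Gamma-C_G$ is bounded away from $0$ on $[y,z]$. So $G_\varepsilon$ is attainable for small $\varepsilon$. By Lemma 1(a) and the definition of $B$,
$$J(\Phi_{G_\varepsilon})\ge\mathbb E[h(t)V(M)]\ge J(\Phi),$$
which contradicts maximality. Hence $B$ is null.

There are countably many pairs $(y,z)$. So for almost every $t\in(a,b)$, the point $x=\Phi'(t)$ has $V(x)$ strictly above every chord with rational endpoints $c<y<x<z<d$. In particular, $V$ is not affine near $x$. By right-continuity of $V$, the weak inequality extends to all real endpoints:
$$\frac{V(x)-V(y)}{x-y}\ \ge\ \frac{V(z)-V(x)}{z-x}\qquad\text{for all }c<y<x<z<d.$$
Any number between the supremum of the right side and the infimum of the left side is the slope of a line $\ell$ as in Definition 2. ∎

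### 3.2 Proof of Theorem 3

The idea is to compare an optimal curve for population 2 with its pointwise maximum with an optimal curve for population 1. Proposition 2 will show that the maximum is at least as good for the sender. The maximum may fail to be concave, and each of the two assumptions lets us repair this at no cost.

Let $\Phi_1$ and $\Phi_2$ be maximal for the respective populations. Put $\Phi^\wedge=\min(\Phi_1,\Phi_2)\in\mathcal L$ and $\Phi^\vee=\max(\Phi_1,\Phi_2)$, and let $m^\vee$ be the slope of $\Phi^\vee$. At almost every rank, the slopes of $\Phi^\wedge$ and $\Phi^\vee$ are those of $\Phi_1$ and $\Phi_2$ in some order. Together with Proposition 2, this gives
$$J_2(\Phi^\vee)=J_2(\Phi_2)+J_2(\Phi_1)-J_2(\Phi^\wedge)\ \ge\ J_2(\Phi_2).\tag{6}$$

We claim that there is a curve $\hat\Phi\in\mathcal L$ with
$$\hat\Phi\ge\Phi^\vee\quad\text{and}\quad J_2(\hat\Phi)\ge J_2(\Phi^\vee).\tag{7}$$
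We distinguish the two cases of the theorem.

**Case 1: two states $\theta_L<\theta_H$.** Let $G$ be the distribution of $m^\vee(t)$ for uniform $t$. It has mean $\mu$ and is supported in $[\theta_L,\theta_H]$, so $\Gamma$ is a mean-preserving spread of $G$. Take $\hat\Phi=\Phi_G$. Sorting slopes in decreasing order only increases their partial integrals, so $\hat\Phi\ge\Phi^\vee$. Lemma 1(a) gives the second part of (7).

**Case 2: independence and separated pools.** Bars and quotas are then independent in population 2 as well, with the same $V$. Let $\hat\Phi$ be the least concave majorant of $\Phi^\vee$. Since $\Phi_0$ is concave, $\hat\Phi\in\mathcal L$.

On the set $\{\hat\Phi=\Phi^\vee\}$, the two slopes agree almost everywhere. It thus suffices to compare the contributions to $J_2$ of each component $I$ of $\{\hat\Phi>\Phi^\vee\}$. On $I$, the function $\hat\Phi$ is affine, and its slope $\bar m$ is the average of $m^\vee$ over $I$.

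Both $\Phi_1$ and $\Phi_2$ lie strictly below $\Phi_0$ on $I$. So for each $i$, the interval $I$ is contained in one component of $\{\Phi_i<\Phi_0\}$. Lemma 4 assigns a basin to each of these two components, and both basins contain $\Phi_0'(t)$ for $t\in I$. Hence, after discarding a null set of ranks, any two values of $m^\vee$ on $I$ are pooling points with intersecting basins.

Because pools are separated, $V$ is concave on the convex hull $K$ of these values. The function $m^\vee$ is not almost everywhere constant on $I$, so $\bar m$ is interior to $K$. Let $\sigma$ be a supergradient of $V|_K$ at $\bar m$. It is nonnegative because $V$ is nondecreasing. Writing $U_2$ for the quota in population 2,
$$\int_Ih_2\cdot\big(V(m^\vee)-V(\bar m)\big)\ \le\ \sigma\int_Ih_2\cdot(m^\vee-\bar m)\ =\ \sigma\,\mathbb E\Big[\big(\Phi^\vee(U_2)-\hat\Phi(U_2)\big)\mathbf 1\{U_2\in I\}\Big]\ \le\ 0.$$
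The equality uses Fubini's theorem and the fact that $\Phi^\vee=\hat\Phi$ at both ends of $I$. Summing over all components proves (7).

In both cases, (6) and (7) show that $\hat\Phi$ is optimal for population 2. Since $\hat\Phi\ge\Phi_2$ and $\Phi_2$ is maximal, we obtain $\Phi_2=\hat\Phi\ge\Phi_1$.

Finally, apply this conclusion with $\tilde U\equiv1$, comparing either population with itself. It shows that each population has only one maximal curve. By Lemma 1(b), that curve lies above all optimal curves. The statement about $R$ follows from (1). ∎

### 3.3 Commonly Known Quotas

Theorem 3 holds the receiver's own type fixed. The comparison in [1] is more demanding, because the receiver must also live with the tighter quota. Following [1], we call a quota $U$ *feasible* for bar $\tau$ if it does not bind under full information, that is, if $\Pr[\theta>\tau]\le U$.

**Corollary 1.** *Suppose that $\Gamma$ has two states or that $V$ has separated pools. Let $\Phi_1^*,\Phi_2^*$ be the curves of Theorem 3 for commonly known quotas $U_1\ge U_2$. For every bar $\tau$ for which $U_2$ is feasible,*
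$$R(\Phi_2^*;\tau,U_2)\ \ge\ R(\Phi_1^*;\tau,U_1).$$

*Proof.* Ranks beyond $U_2$ do not contribute to $J_2$. Applying Lemma 2 to $\Phi_2^*$ with $T=U_2$ therefore gives an optimal curve that meets $\Phi_0$ at $U_2$. Since $\Phi_2^*$ lies above it, $\Phi_2^*(U_2)=\Phi_0(U_2)$.

Let $q$ attain $R(\Phi_1^*;\tau,U_1)$. If $q\le U_2$, the claim follows from $\Phi_2^*\ge\Phi_1^*$. If $q>U_2$, we use that feasibility implies $\Phi_0'\le\tau$ on $[U_2,1)$. Hence
$$\Phi_1^*(q)-\tau q\le\Phi_0(q)-\tau q\le\Phi_0(U_2)-\tau U_2=\Phi_2^*(U_2)-\tau U_2.\qquad∎$$

### 3.4 Necessity of the Hazard-Rate Order

One might expect Theorem 3 to hold whenever quotas decrease in the sense of first-order stochastic dominance. In fact, no weakening of (4) suffices.

**Proposition 3.** *Suppose that two quota distributions violate (4). Then there is an instance with two states, $s\equiv1$, and two possible bars drawn independently of the quota, in which no optimal curve for population 2 lies above any optimal curve for population 1.*

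*Proof.* Let $t<t'$ violate (4). By right-continuity, we may assume that $t>0$ and that $h_2$ is continuous at $t$. Choose $\lambda$ with
$$\frac{h_1(t')}{h_1(t)}<\lambda<\frac{h_2(t')}{h_2(t)}.$$
Let the states be $0$ and $1$, with $\mu=(t+t')/2$. Let the bar be $\frac12$ or $1$, with odds $1:\lambda$.

For a scheme with posterior mean $m$, put $a=\Pr[m=1]$ and $b=\Pr[m\ge\frac12]$. Then $a+b\le2\mu=t+t'$. Every pair $0\le a\le b\le1$ with $a+b=t+t'$ is attained using posterior means in $\{0,\frac12,1\}$.

Up to a positive factor, the sender's utility is $\lambda N_i(a)+N_i(b)$, where $N_i(q)=\int_0^qh_i$ is concave. Its excess over the value at $(t,t')$ is at most
$$\lambda h_i(t)(a-t)+h_i(t')(b-t')\ \le\ \big(\lambda h_i(t)-h_i(t')\big)(a-t).$$

For $i=1$, the coefficient is positive, so every optimum has $a\ge t$. For $i=2$, it is negative, so no scheme with $a\ge t$ beats $(t,t')$. But $(t-\varepsilon,t'+\varepsilon)$ beats $(t,t')$ by $\varepsilon\,(h_2(t')-\lambda h_2(t))+o(\varepsilon)>0$. So every optimum for population 2 has $a<t$. Any two optimal curves therefore satisfy $\Phi_1(t)=t>\Phi_2(t)$. ∎

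## 4 Failure of the Main Result when Pools Overlap

Suppose that two pools compete for candidates of middling quality. A tighter quota removes the worst candidates from the lower pool, where the middling ones are then needed less. The sender moves some of them into the upper pool, and his best recommendation becomes less reliable. We show that, for regular $V$, this happens under some prior whenever pools are not separated.

Similarly to [15], we call $V$ *regular* if it is continuous, continuously differentiable on $(0,1)$, and $[0,1]$ splits into finitely many intervals on each of which $V$ is strictly convex or strictly concave.

**Theorem 4.** *Suppose that $V$ is regular and does not have separated pools. Then there are a three-state prior and commonly known quotas $U_2<U_1=1$ with the following properties. The optimal curve $\Phi_1$ for $U_1$ is unique, and no optimal curve $\Phi_2$ for $U_2$ lies above it. Moreover, for each such $\Phi_2$, there is a positive-probability set of bars $\tau$ for which $U_2$ is feasible and $R(\Phi_2;\tau,U_2)<R(\Phi_1;\tau,U_1)$.*

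*Proof.* Write $\ell_x$ for the tangent to $V$ at $x$. By regularity, if $V\le\ell_x$ near an interior point $x$, then $V$ is strictly concave near $x$. This applies to every pooling point.

**Finding a contested state.** Let $x<x'$ be pooling points with intersecting basins such that $V$ is not concave on $[x,x']$. Let $(y,z)$ be a component of the set on which $V$ lies strictly below its least concave majorant on $[x,x']$.

If $y>x$, then a supporting line of the majorant shows that $y$ is a pooling point with basin $[x,x']$. The same holds for $z$ if $z<x'$. In every case, $y$ and $z$ are pooling points with intersecting basins. Renaming them $x$ and $x'$, we may assume that $V$ lies strictly below its chord on $(x,x')$.

The two basins share a point $X\in(x,x')$. By continuity, $V(X)\le\min(\ell_x(X),\ell_{x'}(X))$. Now move $x$ slightly to the left and $x'$ slightly to the right. Local strict concavity makes both tangents strictly higher at $X$, and $V(X)$ stays strictly below the chord. We can therefore choose $Y>V(X)$ such that $(X,Y)$ lies strictly below $\ell_x$, below $\ell_{x'}$, and below the chord of $V$ from $x$ to $x'$.

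**A convex price function.** Define
$$\sigma_-=\min_{y\in[x,X)}\frac{Y-V(y)}{X-y},\qquad\sigma_+=\max_{z\in(X,x']}\frac{V(z)-Y}{z-X}.$$
Both extrema are attained because $Y>V(X)$. The first ratio has derivative $(Y-\ell_x(X))/(X-x)^2<0$ at $y=x$, so its largest minimizer $w$ lies in $(x,X)$. Symmetrically, the smallest maximizer $w'$ of the second ratio lies in $(X,x')$. Since $(X,Y)$ is below the chord,
$$\sigma_-\le\frac{Y-V(x)}{X-x}<\frac{V(x')-Y}{x'-X}\le\sigma_+.$$

Let $P$ be the convex function with $P(X)=Y$, slope $\sigma_-$ to the left of $X$, and slope $\sigma_+$ to the right. Then $P\ge V$ on $[x,x']$, and $P>V$ on $(w,w')$. Its two pieces are the tangents $\ell_w$ and $\ell_{w'}$, so $V$ is strictly concave near $w$ and near $w'$. Choose $\theta_L\in(x,w)$ and $\theta_H\in(w',x')$ within these two intervals of strict concavity. Then
$$P\ge V\text{ on }[\theta_L,\theta_H],\text{ with equality only at }w\text{ and }w'.\tag{8}$$

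Let $\Gamma$ be the equal mixture of the distribution on $\{\theta_L,X\}$ with mean $w$ and the distribution on $\{X,\theta_H\}$ with mean $w'$.

**Unconstrained receiver.** For every attainable $G$, convexity of $P$ and (8) give
$$\int V\,dG\ \le\ \int P\,dG\ \le\ \int P\,d\Gamma\ =\ \tfrac12V(w)+\tfrac12V(w').$$
Equality requires $G$ to be supported on $\{w,w'\}$, and the mean then forces equal weights. This distribution is attained by revealing the component of the mixture. So the unique optimal curve $\Phi_1$ has slope $w'$ on $[0,\frac12)$ and slope $w$ on $[\frac12,1)$. It meets $\Phi_0$ at $\frac12$, and $\Phi_0$ has slope $X$ on a neighborhood of $\frac12$.

**Adding a quota.** Let $U_2=1-\delta$, where $0<\delta<\Gamma(\{\theta_L\})$ is small. The average state on the ranks $[\frac12,1-\delta)$ is
$$w_\delta=\frac{w/2-\delta\theta_L}{1/2-\delta}>w.$$

For small $\delta$, we have $\ell_{w_\delta}\ge V$ on $[\theta_L,X]$. On an interval $[\theta_L,w+\gamma]$ with a fixed small $\gamma>0$, this follows from concavity. On $[w+\gamma,X]$, it follows from the strict gap in (8), since $\ell_{w_\delta}\to\ell_w$ as $\delta\to0$. Strict concavity near $w$ also gives $\ell_{w_\delta}(X)<\ell_w(X)=Y$.

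Now consider any $\Phi\in\mathcal L$ with $\Phi\ge\Phi_1$. It meets $\Phi_0$ at $\frac12$. So its slopes on $[0,\frac12)$ lie in $[X,\theta_H]$ and average $w'$. Its slopes on $[\frac12,1-\delta)$ lie in $[\theta_L,X]$ and average at most $w_\delta$. Bounding $V$ by the nondecreasing tangents $\ell_{w'}$ and $\ell_{w_\delta}$ on these two ranges, we obtain
$$J_2(\Phi)\ \le\ \tfrac12V(w')+(\tfrac12-\delta)V(w_\delta).\tag{9}$$

Compare this with the scheme that pools the states of rank in $[0,\frac12+\eta)$, pools those of rank in $[\frac12+\eta,1-\delta)$, and reveals the rest. For small $\eta\ge0$, it gives the sender
$$g(\eta)=\left(\tfrac12+\eta\right)V\!\left(\frac{w'/2+\eta X}{1/2+\eta}\right)+\left(\tfrac12-\delta-\eta\right)V\!\left(\frac{(1/2-\delta)w_\delta-\eta X}{1/2-\delta-\eta}\right).$$
Here $g(0)$ is the right side of (9), and
$$g'(0)=\ell_{w'}(X)-\ell_{w_\delta}(X)=Y-\ell_{w_\delta}(X)>0.$$
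Hence no curve above $\Phi_1$ is optimal for $U_2$.

**The receiver's loss.** Let $\Phi_2$ be optimal for $U_2$. Choose $t$ with $\Phi_2(t)<\Phi_1(t)$, and let $\tau=\Phi_2'(t)\in[\theta_L,\theta_H]$. By concavity of $\Phi_2$,
$$R(\Phi_2;\tau,U_2)\le\Phi_2(t)-\tau t<\Phi_1(t)-\tau t\le R(\Phi_1;\tau,1).$$
By continuity, the strict inequality persists on an interval of slightly higher bars. The quota $U_2$ is feasible for all of them, because $\delta<\Gamma(\{\theta_L\})$. This interval has positive probability, since otherwise $V$ would be affine on it. ∎

Together, Theorems 3 and 4 give the promised characterization. For regular $V$ and quotas independent of bars, tightening increases informativeness for all priors and all quota distributions if and only if $V$ has separated pools.

## 5 Discussion

When quotas are unverifiable, the sender can ignore all claims about them, and by (1) no receiver gains from her own quota being tight. Under the conditions of Theorem 3, however, every type gains from the quotas of others. The benefit identified in [1] becomes a public good among receivers.

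### 5.1 Larger Action Spaces

The informativeness conclusion of Theorem 3 is not tied to two actions. Suppose that there are finitely many ways to accept, and that the quota caps their total probability. Let $\tau$ now index the receiver's utility function. Assume that her utility from each way of accepting is affine and strictly increasing in $\theta$, and that the sender's is affine in $\theta$.

Let $V_\tau(m)$ be the sender's utility when an unconstrained receiver $\tau$ has posterior mean $m$ and breaks ties in his favor. This function is upper semicontinuous. Assume that it is also nonnegative and nondecreasing. The receiver's best utility from accepting is strictly increasing in $m$, so she still fills her quota from the top, and (2) holds. The proof that $\Phi_2^*\ge\Phi_1^*$ uses no other property of $V_\tau$.

It matters that the quota caps the total. Take states $\{0,1\}$ with $\mu=\frac18$. A small offer gives the receiver $\theta-\frac14$ and the sender $1$. A large offer gives her $2\theta-\frac34$ and him $3$. The two offers require posterior means of at least $\frac14$ and $\frac12$, so their probabilities satisfy $q_{\rm small}/4+q_{\rm large}/2\le\frac18$.

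Without a quota, the sender chooses $(q_{\rm small},q_{\rm large})=(0,\frac14)$, and the receiver obtains $\frac1{16}$. If only large offers are capped, at the feasible level $\frac18$, he chooses $(\frac14,\frac18)$, and she obtains $\frac1{32}$. A similar substitution between actions drives the counterexample in [1].

### 5.2 Finitely Many Candidates and Interviews

Random quotas also describe a hard limit on the number of interviews. Suppose that there are $n$ candidates with i.i.d. states, that the sender applies one scheme independently to each, and that the receiver is known to have $k$ slots. A candidate of rank $t$ who clears the bar is accepted iff at most $k-1$ others have a better rank. The sender's utility is therefore
$$n\int_0^1h^{(k)}(t)V(\Phi'(t))\,dt,\qquad h^{(k)}(t)=\Pr[B_t\le k-1],\quad B_t\sim\mathrm{Bin}(n-1,t).$$

For $1\le k<n$, we have $h^{(k)}(t)/h^{(k+1)}(t)=1-\Pr[B_t=k]/\Pr[B_t\le k]$. This is nonincreasing in $t$, because
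$$\frac{\Pr[B_t\le k]}{\Pr[B_t=k]}=\sum_{j\le k}\frac{\binom{n-1}{j}}{\binom{n-1}{k}}\left(\frac{1-t}{t}\right)^{k-j}$$
is nonincreasing. So (4) holds. With two states or separated pools, Theorem 3 shows that fewer slots lead to a weakly more informative grading policy.

### 5.3 The Form of Optimal Schemes

Private quotas can change the optimal scheme substantially. Take states $\{0,1\}$ with $0<\mu<1$, let $s\equiv1$, and let the bars be distributed so that $V(m)=2m-m^2$. Without quotas, strict concavity makes the sender reveal nothing.

Now let quotas be uniform and independent of bars. Let $c\in(0,1)$ solve $1-c+c\ln c=\mu$. The function
$$m(t)=\max\Big(0,\ 1-\frac{c}{1-t}\Big)$$
is nonincreasing, integrates to $\mu$, and uniquely maximizes $(1-t)V(m)-2cm$ at each rank. It is therefore the slope of the unique optimal curve. The sender moves from silence to a continuum of grades, although he does not care about the state at all.

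Two questions remain open. We have not treated private lower bounds on acceptance, for which the inequality $q\le\hat q$ in Theorem 2 no longer follows from our argument. And with more than two states and bars correlated with quotas, Proposition 2 still applies, but we do not know when optimal curves remain comparable.
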